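# A Short Soundness Proof for Resolution and Refutation in PLFC under an Exact Continuity Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

PLFC is a first order possibilistic logic with fuzzy constants and variable weights. Alsinet, Godo and Sandri gave it a semantics and stated that, under continuity assumptions, proof by refutation is sound. We give a short direct proof, for contexts where every domain element is named and possibility distributions need not be normalized. From one description of countermodels we obtain (i) the soundness of the resolution rule when the weight it computes is left continuous in the cut level; (ii) all five parts of their refutation theorem at once, with no continuity assumption; and (iii) the soundness of refutations whose resolution steps meet the condition in (i). The rule cannot be sound without that condition. The condition holds for finite-valued data and for continuous data on compact domains, but can fail when a cut of a trapezoid serves as a weight.

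## 1 INTRODUCTION

Possibilistic logic [Dubois et al., 1994] attaches lower bounds of certainty to classical formulas. Its extension PLFC, introduced in [Dubois et al., 1998], lets these bounds depend on variables and admits fuzzy sets as arguments of predicates. A semantics for PLFC was given in [Alsinet et al., 1999], called AGS below. The main result of AGS is the soundness of resolution by refutation. It comprises the soundness of a general resolution rule GR (their Theorem 2), five refutation properties (their Theorem 3), and the soundness of the resulting notion of proof (their Proposition 4).

The development in AGS first reduces fuzzy constants to crisp cuts, for constant weights and then for variable weights (their Propositions 1 and 2), and it treats queries shape by shape. We need neither step. A failure of entailment is always exhibited by one interpretation and one number $t$. Resolution then comes down to choosing one domain element, and the negation of a query just says that its literals have truth value at most $t$. The whole argument consists of Lemma 1 and the proofs of Theorems 1 and 2. AGS leave their proofs to a separate document, which we have not been able to consult, so our comparison is with the development in their paper.

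The continuity hypothesis needs a correction. A footnote in AGS describes it as left continuity of membership functions, and admits trapezoids and their cuts. Read literally, this does not make GR sound (Example 1). We use left continuity in the *level of the cut*, and show that the soundness of GR implies it. Our proof therefore covers every context in which GR is sound.

Checking a possibilistic rule one interpretation at a time goes back at least to [Dubois et al., 1989]. Lemma 1 adapts to many-valued clauses the familiar level-by-level description of possibilistic entailment [Dubois et al., 1994; Hollunder, 1994]. The obstacle behind Example 1, a supremum that is not attained, is well known from the study of witnessed models in fuzzy logic (see [Cerami and Esteva, 2011]). The rules and the way of negating queries are taken from AGS and only written more uniformly here.

Section 2 recalls the semantics and describes countermodels. Section 3 proves the resolution and refutation theorems, and Section 4 examines the continuity condition. Section 5 draws the conclusion for deduction.

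## 2 SEMANTICS OF PLFC

### 2.1 BASE CLAUSES: Truth Values

We fix a *context*, that is, a non-empty domain for each sort and a normalized fuzzy set for each constant. A constant is identified with its membership function. *Precise* constants denote singletons, and every domain element is named by one.[^1]

Letters such as $x$, $u$ and $C$ may stand for tuples. For $C=(C_1,\dots,C_n)$ we put $C(u)=\min_i C_i(u_i)$, which is 1 if $n=0$. The cut $[C]_s=\{u\mid C(u)\ge s\}$ is the product of the cuts of the $C_i$. We write $C_{>0}$ for the tuple of their supports.

An *interpretation* $w$ assigns a crisp relation $p^w$ to each predicate $p$. A *base clause* is a disjunction of literals. Those without variables are evaluated by

$$w(p(C))=\sup_{u\in p^w}C(u),\qquad w(\neg p(C))=\sup_{u\notin p^w}C(u),$$

$$w(\varphi\vee\psi)=\max(w(\varphi),w(\psi)),\qquad w(\bot)=0,$$

where $\sup\emptyset=0$.

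*Notation:* $L(x)$ is a literal of either sign in which each variable of $x$ occurs exactly once and all other arguments are precise. Its complementary literal is $\neg L(x)$. For precise $u$, one of $L(u)$ and $\neg L(u)$ has value 1 and the other has value 0.

We use two consequences of these definitions. The first is

$$w(L(C))=\sup\{C(u)\mid w(\neg L(u))=0\}.\tag{1}$$

The second is that, for any base clause $\psi(x)$ with no other variables,

$$w(\psi(C))\ge\min(C(u),w(\psi(u))).\tag{2}$$

Indeed, $C_i$ is pointwise at least the minimum of the number $C(u)$ and the membership function of $\{u_i\}$, and this bound passes through minima, suprema and maxima.

[^1]: AGS name all elements in their Example 1, and GR depends on such an assumption. If the domain is $U=\{a,u\}$ with $u$ unnamed, then $p^w=\{u\}$ satisfies $(p(U),1)$ and every named instance of $(\neg p(x),U(x))$, although GR derives $(\bot,1)$ from these clauses.

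### 2.2 WEIGHTED CLAUSES: Entailment and Countermodels

A *PLFC clause* is a pair $(\varphi(x),f(x))$ of a base clause and a weight with values in $[0,1]$. Its *instances* are the pairs $(\varphi(u),f(u))$ with $u$ precise.

**Definition 1 (Entailment)** *A possibility distribution $\pi$ maps interpretations to $[0,1]$. It satisfies a clause if*

$$\alpha\le\max(1-\pi(w),w(\varphi))$$

*for every instance $(\varphi,\alpha)$ and every $w$. We write $K\models Q$ if each $\pi$ satisfying all clauses of $K$ satisfies $Q$.*

This is the condition $N([\varphi]\mid\pi)\ge\alpha$ of AGS with the infimum written out. As in their Definition 4, $\pi$ is not required to be normalized.[^2]

**Definition 2 (Point)** *A point is a pair $(w,t)$ of an interpretation and a number $t\in[0,1]$. It satisfies a clause if $\alpha\le\max(t,w(\varphi))$ for every instance $(\varphi,\alpha)$.*

**Lemma 1 (Countermodels)** *$K\not\models Q$ iff there are a point $(w,t)$ satisfying $K$ and an instance $(\varphi,\alpha)$ of $Q$ with $w(\varphi)\le t<\alpha$.*

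*Proof:* If $\pi$ satisfies $K$ and violates $(\varphi,\alpha)$ at $w$, take $t=\max(1-\pi(w),w(\varphi))$. Conversely, given such a point, the distribution equal to $1-t$ at $w$ and to 0 elsewhere satisfies $K$ but not $Q$. □

[^2]: The refutation theorem needs this. The set $\{(p(a),1/2),(\neg p(a),1)\}$ has no normalized model, yet $(p(a),1/2)$ does not entail $(p(a),1)$. The conclusions of Theorems 1 and 3 below hold a fortiori for normalized distributions.

## 3 RESOLUTION AND REFUTATION

For a crisp set $S$, let $N(f\mid S)=\inf_{u\in S}f(u)$. We write the general resolution rule as

$$\frac{(\neg L(x)\vee\psi(x),\,f(x)),\qquad(L(C)\vee\varphi,\,\gamma)}{(\psi(C)\vee\varphi,\;h(\gamma))}\,[GR]$$

where $x$ does not occur in the second premise and

$$h(s)=\min(s,N(f\mid[C]_s)).$$

Further variables may occur throughout as *parameters*, and the pattern is then read separately for each of their precise values. The premises may first be *specialized* by replacing variables with variables or precise constants. Specialization is sound because it creates no new instances.

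The rule displayed in AGS has the premises

$$(\neg p(x,b,y)\vee\psi(x,y),\ \min(A(x),B(y),\beta)),$$

$$(p(C,z,r)\vee\varphi(z,r),\ \min(D(z),E(r),\alpha)).$$

To recover it, replace $y$ by $r$ and $z$ by $b$, and treat $r$ as a parameter. Then $L(x)=p(x,b,r)$ and $\gamma=\min(D(b),E(r),\alpha)$, and

$$h(\gamma)=\min(\gamma,\beta,B(r),N(A\mid[C]_\gamma))$$

is exactly their weight $\delta(r)$. Their rule $GR_2$ is the case where the tuple $x$ is empty.

The other two rules are fusion and merging, the latter applied after renaming variables:

$$\frac{(\varphi(y),f(x,y))}{(\varphi(y),\sup_x f(x,y))}\,[FR]\qquad\qquad\frac{(\varphi,f_1),\ (\varphi,f_2)}{(\varphi,\max(f_1,f_2))}\,[GM]$$

**Definition 3 (Continuity)** *The function $h$ is non-decreasing; put $h(\gamma^-)=\sup_{0\le s<\gamma}h(s)$. An application of GR is* continuous *if $h(\gamma^-)=h(\gamma)$ for all values of the parameters. We denote by $GR^-$ the rule whose conclusion has weight $h(\gamma^-)$ in place of $h(\gamma)$.*

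**Theorem 1 (Soundness of the rules)** *The rules $GR^-$, FR and GM are sound. In particular, every continuous application of GR is sound.*

*Proof:* Suppose $GR^-$ fails. By Lemma 1, for some value of the parameters there are a point $(w,t)$ satisfying the premises and a level $s<\gamma$ such that

$$w(\psi(C)\vee\varphi)\le t<h(s)\le s.$$

As $w(\varphi)\le t<\gamma$, the second premise gives $w(L(C))\ge\gamma>s$. By (1), there is $u\in[C]_s$ with $w(\neg L(u))=0$. As $f(u)\ge h(s)>t$, the first premise gives $w(\psi(u))>t$. Since also $C(u)\ge s>t$, (2) gives $w(\psi(C))>t$, a contradiction.

For FR and GM, if $\max(1-\pi(w),w(\varphi))$ bounds each of a family of weights, it bounds their supremum. □

We turn to queries. Let

$$Q=\Big(\bigvee_j L_j(A_j,y),\ \min(\beta,B(y))\Big),$$

where the tuple $A_j$ lists the occurrences of non-precise constants in the $j$-th literal. Precise constants may be listed too. Each variable of $y$ may occur any number of times, and an unrestricted variable $y_i$ has its whole domain as $B_i$. The *negation* of $Q$ has one clause per literal:

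$$\neg Q=\{\,(\neg L_j(x_j,B_{>0}),\ A_j(x_j))\,\}_j,$$

where each $x_j$ is a tuple of distinct new variables.

**Theorem 2 (Refutation)** *If $K\cup\neg Q\models(\bot,\beta)$, then $K\models Q$. The converse holds if $Q$ has no variables, and also if $Q=(L(y),\min(\beta,B(y)))$ with $B$ crisp.*

*Proof:* By (1),

$$(w,t)\text{ satisfies }(\neg L(x),A(x))\quad\text{iff}\quad w(L(A))\le t,\tag{3}$$

since both sides say that $A(u)\le t$ whenever $w(\neg L(u))=0$.

Suppose $K\not\models Q$. Lemma 1 gives a point $(w,t)$ satisfying $K$ and a precise tuple $c$ with

$$\max_j w(L_j(A_j,c))\le t<\min(\beta,B(c)).$$

By (3), the point satisfies each $(\neg L_j(x_j,c),A_j(x_j))$. As $B_{>0}(c)=1$, it satisfies $\neg Q$ by (2). Since $t<\beta$, Lemma 1 gives $K\cup\neg Q\not\models(\bot,\beta)$.

For the converses, let $(w,t)$ satisfy $K\cup\neg Q$ with $t<\beta$. If $Q$ has no variables, (3) shows that its base clause has value at most $t$. In the other case, $t<1$ forces $w(\neg L(B))=1$, so some $c\in B$ has $w(L(c))=0$, and this instance has weight $\beta$. Either way, Lemma 1 gives $K\not\models Q$. □

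The five parts of Theorem 3 of AGS are the following cases. Their two equivalences, (i) and (ii), are covered by the converses above.

| | $Q$ | $\neg Q$ |
|---|---|---|
| (i) | $(p(A),\beta)$ | $(\neg p(x),A(x))$ |
| (ii) | $(p(y),\min(\beta,B(y)))$, $B$ crisp | $(\neg p(B),1)$ |
| (iii) | $(p(y),\min(\beta,B(y)))$ | $(\neg p(B_{>0}),1)$ |
| (iv) | $(p(A,y),\min(\beta,B(y)))$ | $(\neg p(x,B_{>0}),A(x))$ |
| (v) | $(p(A)\vee q(y),\min(\beta,B(y)))$ | $(\neg p(x),A(x))$, $(\neg q(B_{>0}),1)$ |

## 4 THE CONTINUITY CONDITION

The proofs above do not depend on this section. Its purpose is to show that Definition 3 costs no generality, and that it can be ensured by inspecting the input clauses.

### 4.1 NECESSITY

**Proposition 1** *For any $f$, $C$ and $\gamma$, the clauses $(\neg p(x),f(x))$ and $(p(C),\gamma)$ entail $(\bot,\delta)$ iff $\delta\le h(\gamma^-)$.*

*Proof:* Sufficiency follows from Theorem 1. For necessity, suppose $h(\gamma^-)<t<\delta$ and put $p^w=\{u\mid f(u)\le t\}$. The point $(w,t)$ satisfies the first clause, and also the second if $t\ge\gamma$. If $t<\gamma$, each $s\in(t,\gamma)$ has $h(s)<t<s$, so $p^w$ meets $[C]_s$. Hence $w(p(C))\ge\gamma$, and the second clause is again satisfied. Now apply Lemma 1. □

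Thus GR is sound for given $f$, $C$ and $\gamma$, with all choices of side clauses, exactly when $h(\gamma^-)=h(\gamma)$. When $f(x)=\min(A(x),\beta)$, the two clauses of Proposition 1 are premises of the special case $GR_1$ listed in AGS. So any hypothesis that makes their Theorem 2 true makes every application of their rule continuous.

The literal wording of their footnote 3 is not such a hypothesis.

**Example 1** On the domain $[0,2]$, take the trapezoid $C(u)=\min(1,2-u)$ and its cut $A=[C]_1=[0,1]$. Both membership functions are left continuous. Let $K=\{(p(C),1)\}$ and $Q=(p(A),1)$, so that $\neg Q=\{(\neg p(x),A(x))\}$. Since $N(A\mid[C]_1)=1$, GR derives $(\bot,1)$ from $K\cup\neg Q$.

However, $p^w=(1,2]$ gives $w(p(C))=1$ and $w(p(A))=0$. The normalized distribution concentrated on $w$ satisfies $K\cup\neg Q$, but neither $Q$ nor $(\bot,1)$. Here $h(1)=1$ and $h(1^-)=0$. □

The example also shows that $(p(C),\gamma)$ need not entail $(p([C]_\gamma),\gamma)$, even when $C$ is continuous. This is why the proof of Theorem 1 chooses its element at a level $s<\gamma$.

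### 4.2 SUFFICIENT CONDITIONS

Give each domain a Hausdorff topology. Call a weight *regular* if it is a finite max-min combination of numbers and lower semicontinuous functions of one variable. Call a clause *regular* if its weight is regular and each constant in its literals either takes finitely many membership values or has compact cuts at all positive levels.

**Proposition 2** *In a derivation from regular clauses by GR, FR and GM, every application of GR is continuous.*

*Proof:* First take one lower semicontinuous function $A$ and one constant $C$ as above. We claim that the non-decreasing function $\nu(s)=N(A\mid[C]_s)$ is left continuous at each $\gamma>0$. If $C$ takes finitely many values, then $[C]_s=[C]_\gamma$ for $s$ just below $\gamma$. Otherwise, let $t<\nu(\gamma)$. The compact sets $[C]_s\cap\{A\le t\}$, for $0<s<\gamma$, are nested and have empty intersection. So one of them is empty, and $\nu(s)\ge t$ for that $s$. This proves the claim.

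Now apply GR to regular premises with parameters $y$. By distributivity,

$$f=\min_k\max(A_{k1}(x_1),\dots,A_{kn}(x_n),g_k(y)),$$

with each $A_{ki}$ lower semicontinuous and each $g_k$ regular. As $[C]_s$ is a product of non-empty sets,

$$N(f\mid[C]_s)=\min_k\max(\nu_{k1}(s),\dots,\nu_{kn}(s),g_k(y)),$$

where $\nu_{ki}(s)=N(A_{ki}\mid[C_i]_s)$. By the claim, the application is continuous.

It remains to check that the rules preserve regularity. A non-decreasing left continuous function commutes with finite maxima and minima, and applying it to a lower semicontinuous function gives another one. So the weight $h(\gamma(y))$ is regular. For FR, eliminate one variable at a time: a regular weight can be written $\max_k\min(A_k(x),g_k(y))$, and its supremum over $x$ is $\max_k\min(\sup A_k,g_k(y))$. GM and specialization clearly preserve regular weights. Finally, the only new constants that can enter literals are precise ones. □

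Suppose the input weights are max-min combinations of numbers and membership functions. Then Proposition 2 covers two usual situations:

1. All membership functions take finitely many values, as they do on finite domains. Here one uses the discrete topology.
2. The domains are compact and the membership functions are continuous, as for continuous trapezoids on closed bounded intervals. Arbitrary crisp constants, including cuts and supports, may also occur in literals.

## 5 DEDUCTION BY REFUTATION

Let $Q$ be a query with threshold $\beta$, as in Section 3. A *proof of $Q$ from $K$ by refutation* is a derivation of some $(\bot,\beta')$ with $\beta'\ge\beta$ from $K\cup\neg Q$, using GR, FR and GM.

**Theorem 3 (Soundness of proof by refutation)** *If $Q$ has a proof from $K$ by refutation whose applications of GR are continuous, then $K\models Q$. The continuity requirement holds automatically when the clauses of $K\cup\neg Q$ are regular. It can be dropped if $GR^-$ is used in place of GR.*

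*Proof:* Theorem 1 and induction on the derivation give $K\cup\neg Q\models(\bot,\beta)$. Theorem 2 then gives $K\models Q$. The statement about regular clauses is Proposition 2. □

This is Proposition 4 of AGS with the continuity hypothesis made precise. Like that proposition, it concerns derivations by the three rules. We make no claim about the search program in their Section 7.2, which also replaces fuzzy constants by cuts in advance. Example 1 shows that this replacement is not always sound.

## 6 FUTURE WORK

Two questions remain. The first is to organize proof search around $GR^-$, leaving fuzzy constants in the clauses, so that Theorem 3 applies to the implementation with no continuity check. The second is completeness. By Proposition 1, $GR^-$ computes the best possible weight for the two unit clauses considered there. We do not know which additional rules would achieve the same for arbitrary knowledge bases.
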